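# A SQUARE-ROOT LAW FOR THE INERTIAL STEP INSIDE THE CONTRACTION OF A DOUBLE INERTIAL EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double inertial algorithm of Long, Yu, Peng, Shehu and Reich solves a Lipschitz pseudomonotone variational inequality together with a quasi-nonexpansive fixed point problem in a Hilbert space. One of its inertial parameters, $\alpha_n$, acts only inside a $\delta$-contraction of weight $\theta_n\to0$. We ask how large $\alpha_n$ may be. Under their other assumptions, we prove strong convergence to the viscosity solution whenever $\limsup\alpha_n^2\theta_n<K/(1-\sqrt{1-\delta^2})$, where $K>0$ is explicit in the remaining parameters. A planar example shows that this constant cannot be increased. If the feasible set is bounded and the space is finite-dimensional, every $\alpha_n=O(\theta_n^{-1/2})$ is admissible. Under a global Hölder error bound of exponent $\tau\in(0,1)$, so is every $\alpha_n=o(\theta_n^{-1/(2-\tau)})$. Both orders are sharp: beyond them, the iterates can converge to a solution other than the viscosity solution.

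**Keywords.** Variational inequality, Fixed point, Viscosity method, Unbounded inertia, Error bound, Strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A,T:H\to H$ are given mappings. We write $\mathrm{VI}(C,A)$ for the set of all $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,$$
and seek a point of
$$\Omega:=\mathrm{VI}(C,A)\cap Fix(T).\tag{1.1}$$
Viscosity methods, which go back to Moudafi [11], use a $\delta$-contraction $f$ to select one such point, the *viscosity solution* $p=P_\Omega f(p)$.

Recently, Long et al. [8] combined Tseng's step [14] and Hoai's stepsize rule [5] with two inertial steps:
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ u_n=x_n+\beta_n(x_n-x_{n-1}),\\ y_n=P_C(u_n-\lambda_nAu_n),\\ z_n=y_n-\lambda_n(Ay_n-Au_n),\\ t_n=\gamma_nTz_n+(1-\gamma_n)z_n,\\ x_{n+1}=\theta_nf(w_n)+(1-\theta_n)t_n.\end{cases}\tag{1.2}$$
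They obtained $x_n\to p$ for $\alpha_n,\beta_n\in[0,1]$ under the on-line conditions
$$\alpha_n\|x_n-x_{n-1}\|=o(\theta_n),\qquad\beta_n\|x_n-x_{n-1}\|=o(\theta_n),\tag{1.3}$$
and left the removal of (1.3) for future work. Such conditions are customary; see, for instance, [13]. Izuchukwu, Shehu and Yao [6] avoided them in a related scheme by prescribing a small inertial parameter in advance. For iterations without viscosity, admissible bounded parameters are studied in [1, 9], and pairs of them in [3].

A special feature of (1.2) is that the point $w_n$ is seen only by the contraction. This suggests a question which, to our knowledge, has not been considered:

*How large may the inertia inside the contraction be, and what happens beyond that size?*

We show that the critical size is $\theta_n^{-1/2}$. Let $\eta_0$ be the threshold in the stepsize rule and $\gamma=\limsup\gamma_n$. Suppose that $\beta_n\equiv\beta\in[0,1)$, or that $\beta_n$ obeys (1.3), in which case we put $\beta=0$. Define
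$$\rho=\Big(\frac{1+\eta_0}{1-\eta_0}+\frac{\gamma}{1-\gamma}\Big)^{-1},\quad K=\rho(1-\beta)^2-\beta(1+\beta),\quad c_\delta=1-\sqrt{1-\delta^2}.\tag{1.4}$$
Under assumptions (C1)–(C5) below, which include $K>0$, we prove the following.

1. If $\limsup\alpha_n^2\theta_n<K/c_\delta$, then $x_n\to p$ (Theorem 3.4). No larger constant works, even in $\mathbb R^2$ (Example 4.1).
2. Under a global error bound with concave modulus $\omega$, it suffices that $\theta_n\alpha_n^2\omega(1/\alpha_n)\to0$ (Theorem 3.6). Hence $\alpha_n=O(\theta_n^{-1/2})$ suffices if $\dim H<\infty$ and $C$ is bounded (Corollary 3.7).
3. For regular parameter sequences with $\alpha_n^2\theta_n\to\infty$ and $\alpha_n\theta_n\to0$, and with $\beta_n\equiv0$ and $\gamma_n\equiv1/2$, the iterates can converge to a point of $\Omega\setminus\{p\}$ (Example 4.2).

In the examples, finitely many initial terms of the parameter sequences are discarded.

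Several ingredients are borrowed. The inertial energy and the use of positive parts of increments come from Alvarez and Attouch [1]. The inequality $K>0$ is the known condition for inertial Krasnoselskii–Mann iterations [9]. The denominator $2-\tau$ also occurs in the rates of Barros et al. [2] for Halpern's iteration without inertia under Hölder error bounds.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $d(x,S)$ for the distance from $x$ to $S$, and $t_+=\max\{t,0\}$. For $y\in C$, we have $y=P_Cx$ exactly when $\langle x-y,z-y\rangle\le0$ for all $z\in C$. For $x,y\in H$ and $\alpha\in\mathbb R$,
$$\|x+\alpha(x-y)\|^2=\|x\|^2+\alpha(\|x\|^2-\|y\|^2)+\alpha(1+\alpha)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1.** (a) $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

(b) $T$ is *quasi-nonexpansive* if $\|Tx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in Fix(T)$.

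(c) $I-T$ is *demiclosed at zero* if $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $Tv=v$.

**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. Problem (1.1) has an *error bound with modulus $\omega$* if, for some $L_0>0$ and all $x\in H$,
$$d(x,\Omega)\le L_0\,\omega(\operatorname{res}(x)),\qquad\operatorname{res}(x):=\|x-P_C(x-Ax)\|+\|x-Tx\|.$$

By concavity, $s/\omega(s)$ is nondecreasing, so $\omega(ts)\le t\omega(s)$ for $t\ge1$.

**Lemma 2.3.** [4] *Let $A$ be continuous and pseudomonotone, and let $x^*\in C$. Then $x^*\in\mathrm{VI}(C,A)$ if and only if $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$.*

**Lemma 2.4.** [12] *Let $V_n\ge0$, $\tau_n\in(0,1)$, $\sum\tau_n=\infty$ and $V_{n+1}\le(1-\tau_n)V_n+\tau_nb_n$. If $\limsup_jb_{n_j}\le0$ for every subsequence with $\liminf_j(V_{n_j+1}-V_{n_j})\ge0$, then $V_n\to0$.*

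**Lemma 2.5.** [10] *If $\Gamma$ is a real $L$-Lipschitz function on a nonempty set $S\subset H$, then $x\mapsto\inf_{v\in S}\{\Gamma(v)+L\|x-v\|\}$ is an $L$-Lipschitz extension of $\Gamma$ to $H$.*

Our assumptions on the problem are those of [8]:

(C1) $\Omega\ne\emptyset$.

(C2) $A$ is $L$-Lipschitz continuous on $H$.

(C3) $A$ is pseudomonotone, and $\|Av\|\le\liminf\|Av_n\|$ whenever $\{v_n\}\subset C$ and $v_n\rightharpoonup v$.

(C4) $f:H\to H$ is a $\delta$-contraction with $\delta\in(0,1)$, $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at zero.

The set $\Omega$ is then closed and convex, so $p$ exists and is unique. With $b:=f(p)-p$, we have
$$\langle b,q-p\rangle\le0,\quad\forall q\in\Omega.\tag{2.2}$$

## 3. Main Results

We study the algorithm of [8] with no upper bound on $\alpha_n$.

**Algorithm 1:**

**Step 1.** Choose $x_0,x_1\in H$, $\lambda_1>0$, $0<\eta_1<\eta_0<1$, and $\xi_n\ge0$ with $\sum\xi_n<\infty$. Take $\alpha_n\ge0$, $\beta_n,\gamma_n\in[0,1]$ and $\theta_n\in(0,1]$.

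**Step 2.** Compute $w_n,u_n,y_n,z_n,t_n$ and $x_{n+1}$ from (1.2).

**Step 3.** Put
$$\lambda_{n+1}=\begin{cases}\dfrac{\eta_1\|y_n-u_n\|}{\|Ay_n-Au_n\|},&\text{if }\lambda_n\|Ay_n-Au_n\|>\eta_0\|y_n-u_n\|,\\[2mm](1+\xi_n)\lambda_n,&\text{otherwise}.\end{cases}$$
Increase $n$ by one and go to Step 2.

For the parameters other than $\alpha_n$, we assume:

(C5) $\theta_n\to0$, $\sum\theta_n=\infty$, $\liminf\gamma_n>0$ and $\gamma:=\limsup\gamma_n<1$. Moreover, there is $\beta\in[0,1)$ such that $|\beta_n-\beta|\,\|x_n-x_{n-1}\|=o(\theta_n)$ and $K>0$ in (1.4).

We use the notation
$$\Delta_n=x_n-x_{n-1},\qquad\varphi_n=\|x_n-p\|^2,$$
$$R_n=(1-\eta_0^2)\|y_n-u_n\|^2+\gamma_n(1-\gamma_n)\|z_n-Tz_n\|^2,\qquad s_n=(R_n+\|\Delta_n\|^2)^{1/2}.$$
Estimates are meant for all large $n$. The letters $M$ and $k$ denote large and small positive constants, independent of $n$, which may change from line to line.

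The first two lemmas are essentially in [5, 8]. We prove them to make clear that they do not involve $\alpha_n$.

**Lemma 3.1.** *Assume (C1)–(C5). Then $\inf\lambda_n>0$, and each of $u_n,y_n,z_n,Tz_n,t_n$ lies within $Ms_n$ of $x_n$. For every $\rho'\in(0,\rho)$ there is $\nu>0$ such that, for all large $n$,*
$$\|t_n-q\|^2+\rho'\|t_n-u_n\|^2+\nu R_n\le\|u_n-q\|^2,\quad\forall q\in\Omega.\tag{3.1}$$

*Proof.* The first case of Step 3 gives $\eta_1/L\le\lambda_{n+1}<(\eta_1/\eta_0)\lambda_n$. Hence $\lambda_n\ge\min\{\lambda_1,\eta_1/L\}$. Since $\prod(1+\xi_n)<\infty$, that case occurs only finitely often. Thus $\|z_n-y_n\|\le\eta_0\|y_n-u_n\|$ for large $n$, and the bounds by $Ms_n$ follow.

Write $u_n-z_n=(u_n-\lambda_nAu_n-y_n)+\lambda_nAy_n$. The projection inequality and Lemma 2.3 give $\langle u_n-z_n,y_n-q\rangle\ge0$. Therefore
$$\|u_n-q\|^2-\|z_n-q\|^2\ge\|u_n-y_n\|^2-\|z_n-y_n\|^2\ge(1-\eta_0^2)\|y_n-u_n\|^2.$$
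By (2.1) with $\alpha=-\gamma_n$ and quasi-nonexpansiveness, we obtain $\|t_n-q\|^2\le\|u_n-q\|^2-R_n$. The Cauchy–Schwarz inequality gives
$$\|t_n-u_n\|^2\le\big((1+\eta_0)\|y_n-u_n\|+\gamma_n\|z_n-Tz_n\|\big)^2\le\Big(\frac{1+\eta_0}{1-\eta_0}+\frac{\gamma_n}{1-\gamma_n}\Big)R_n.$$
The last bracket has upper limit $1/\rho$, which proves (3.1). □

**Lemma 3.2.** *Assume (C1)–(C5). If $s_{n_j}\to0$ and $x_{n_j}\rightharpoonup\bar x$, then $\bar x\in\Omega$.*

*Proof.* By Lemma 3.1, $y_{n_j}\rightharpoonup\bar x$, $z_{n_j}\rightharpoonup\bar x$ and $z_{n_j}-Tz_{n_j}\to0$. Hence $\bar x\in C\cap Fix(T)$. If $A\bar x=0$, we are done. Otherwise (C3) gives $\liminf\|Ay_{n_j}\|>0$.

Fix $x\in C$. The projection inequality, (C2) and $\inf\lambda_n>0$ yield $\limsup\langle Ay_{n_j},y_{n_j}-x\rangle\le0$. Thus
$$x^j:=x+\langle Ay_{n_j},y_{n_j}-x\rangle_+\frac{Ay_{n_j}}{\|Ay_{n_j}\|^2}\to x,\qquad\langle Ay_{n_j},x^j-y_{n_j}\rangle\ge0.$$
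Pseudomonotonicity gives $\langle Ax^j,x^j-y_{n_j}\rangle\ge0$. In the limit, $\langle Ax,x-\bar x\rangle\ge0$, and Lemma 2.3 applies. □

Next we introduce the energy. Given $K'\in(0,K)$, define $\rho'\in(0,\rho)$ by $K'=\rho'(1-\beta)^2-\beta(1+\beta)$. Put $\mu=\rho'(1-\beta)$ and
$$\begin{aligned}Q(x,x')^2&=\|x\|^2-\beta\|x'\|^2+\mu\|x-x'\|^2\\&=(1-\beta)\|x\|^2+2\beta\langle x,x-x'\rangle+(\mu-\beta)\|x-x'\|^2.\end{aligned}$$
Since $(1-\beta)\mu>\beta$, the function $Q$ is a norm on $H\times H$, equivalent to $\|x\|+\|x-x'\|$. Set
$$Q_n(q)=Q(x_n-q,x_{n-1}-q),\qquad E_n=Q_n(p)^2,$$
$$F_n=2\theta_n\langle f(w_n)-x_n,x_n-p\rangle,\qquad Z_n=\theta_n(1+\varphi_n)+s_n^2.$$
The following lemma does not assume that $\{x_n\}$ is bounded.

**Lemma 3.3.** *Assume (C1)–(C5) and $\alpha_n\theta_n\to0$, and let $K'\in(0,K)$. There are $\nu>0$ and $0\le e_n=o(\theta_n)$ such that, for all large $n$,*
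$$Q(t_n-q,x_n-q)^2+K'\|\Delta_n\|^2+\nu R_n\le(Q_n(q)+e_n)^2,\quad\forall q\in\Omega,\tag{3.2}$$
$$E_{n+1}\le E_n-K'\|\Delta_n\|^2-\nu R_n+F_n+o(Z_n),\tag{3.3}$$
$$\varphi_{n+1}-\varphi_n\le\beta(\varphi_n-\varphi_{n-1})+2\|\Delta_n\|^2+F_n+o(Z_n).\tag{3.4}$$

*Proof.* Let $\bar u_n=x_n+\beta\Delta_n$ and $e_n'=\|u_n-\bar u_n\|=o(\theta_n)$. By (3.1), both $\|u_n-q\|$ and $\|t_n-u_n\|$ are at most $M(Q_n(q)+e_n')$, with $M$ independent of $q$. Replacing $u_n$ by $\bar u_n$ in (3.1) therefore causes an error of at most $Me_n'(Q_n(q)+e_n')$. Moreover,
$$\|\bar u_n-q\|^2=(1+\beta)\|x_n-q\|^2-\beta\|x_{n-1}-q\|^2+\beta(1+\beta)\|\Delta_n\|^2,\tag{3.5}$$
$$\|t_n-\bar u_n\|^2\ge(1-\beta)\|t_n-x_n\|^2-\beta(1-\beta)\|\Delta_n\|^2.$$
Since $\beta(1+\beta)+\beta\mu=\mu-K'$, we obtain (3.2) with $e_n=Me_n'$.

Next,
$$\|x_{n+1}-t_n\|=\theta_n\|f(w_n)-t_n\|\le\theta_n\big(\|b\|+2\sqrt{\varphi_n}+(\alpha_n+M)s_n\big).\tag{3.6}$$
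The right side is $o(\sqrt{Z_n})$ because $\theta_n\to0$ and $\alpha_n\theta_n\to0$. Also, $\|t_n-x_n\|\le M\sqrt{Z_n}$ and $\theta_n\|t_n-x_n\|\sqrt{\varphi_n}\le M\sqrt{\theta_n}\,Z_n$. Expanding the squares gives
$$\|\Delta_{n+1}\|^2=\|t_n-x_n\|^2+o(Z_n),\qquad\varphi_{n+1}=\|t_n-p\|^2+F_n+o(Z_n).$$
Hence $E_{n+1}=Q(t_n-p,x_n-p)^2+F_n+o(Z_n)$. Since $e_n(Q_n(p)+e_n)=o(Z_n)$, (3.2) gives (3.3). Finally, $\|t_n-p\|^2\le\|\bar u_n-p\|^2+o(Z_n)$, so (3.5) gives (3.4). □

**Theorem 3.4.** *Let $\{x_n\}$ be generated by Algorithm 1. Assume (C1)–(C5) and*
$$a:=\limsup_{n\to\infty}\alpha_n^2\theta_n<\frac{\rho(1-\beta)^2-\beta(1+\beta)}{1-\sqrt{1-\delta^2}}.\tag{3.7}$$
*Then $\{x_n\}$ converges strongly to $p=P_\Omega f(p)$.*

*Proof.* Condition (3.7) implies $\alpha_n\theta_n\to0$. Choose $c\in(c_\delta,1)$ and $K'$ with $ca<K'<K$. The roots of $t^2-2t+\delta^2$ are $c_\delta$ and $2-c_\delta$, so
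$$\sigma:=2-c-\delta^2/c>0.$$
Put $D_n=(\varphi_n-\varphi_{n-1})_+$ and $B_n=\langle b,x_n-p\rangle_+$.

*Step 1: The contraction term.* Young's inequality gives
$$2\langle f(w_n)-f(p),x_n-p\rangle\le c\|w_n-p\|^2+\frac{\delta^2}{c}\varphi_n.$$
By (2.1), $\|w_n-p\|^2\le\varphi_n+\alpha_nD_n+\alpha_n(1+\alpha_n)\|\Delta_n\|^2$. Since $\theta_n\alpha_n(1+\alpha_n)\le a+o(1)$, we obtain
$$F_n\le-\sigma\theta_n\varphi_n+\alpha_n\theta_nD_n+ca\|\Delta_n\|^2+2\theta_nB_n+o(Z_n).\tag{3.8}$$

*Step 2: A Lyapunov sequence.* Let $k_0=\min\{\sigma,K'-ca,\nu\}>0$. Inserting (3.8) into (3.3) and (3.4) gives
$$E_{n+1}\le E_n-k_0(\theta_n\varphi_n+s_n^2)+\alpha_n\theta_nD_n+2\theta_nB_n+o(Z_n),$$
$$D_{n+1}\le(\beta+\alpha_n\theta_n)D_n+(2+a)s_n^2+2\theta_nB_n+o(Z_n).$$
Fix $\varepsilon\in(0,1)$ with $\varepsilon(2+a)\le k_0/2$, and let $V_n=E_n+\varepsilon D_n$. Using $\alpha_n\theta_n\to0$ and the definition of $Z_n$, we get
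$$V_{n+1}\le V_n-\frac{k_0}4(\theta_n\varphi_n+s_n^2)-\frac{\varepsilon(1-\beta)}2D_n+\theta_n(4B_n+o(1)).$$
Since $V_n\le M(\varphi_n+s_n^2+D_n)$, there is $k_1\in(0,1)$ such that
$$V_{n+1}\le(1-k_1\theta_n)V_n-k_1s_n^2+\theta_n(4B_n+o(1)).\tag{3.9}$$

*Step 3: Convergence.* We have $B_n\le M\sqrt{V_n}$, so (3.9) implies $V_{n+1}\le(1-k_1\theta_n/2)V_n+M\theta_n$. Thus $\{V_n\}$, $\{x_n\}$ and $\{B_n\}$ are bounded.

Suppose that $\liminf_j(V_{n_j+1}-V_{n_j})\ge0$. Then (3.9) forces $s_{n_j}\to0$. By Lemma 3.2, all weak cluster points of $\{x_{n_j}\}$ lie in $\Omega$, so $B_{n_j}\to0$ by (2.2). Lemma 2.4 now gives $V_n\to0$, and hence $x_n\to p$. □

**Remark 3.5.** (a) The hypotheses of [8, Theorem 3.5] give $\beta=0$, $K=\rho$ and $a=0$, so that theorem is a special case. The first condition in (1.3) is unnecessary for every bounded sequence $\{\alpha_n\}$. If in addition $\beta_n\equiv\beta$ with $K>0$, neither condition is needed.

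(b) The experiments of [8] have $\eta_0=\gamma=\delta=1/2$ and $\theta_n=1/(n+1)$, and their on-line choice of $\beta_n$ corresponds to $\beta=0$ in (C5). For $\alpha_n=\bar\alpha\sqrt{n+1}$, condition (3.7) then reads $\bar\alpha<(1+\sqrt3)/2$.

An error bound permits a larger order of growth. Given a modulus $\omega$, put
$$\ell_n=\theta_n\alpha_n^2\,\omega(1/\alpha_n),$$
with $\ell_n=0$ when $\alpha_n=0$.

**Theorem 3.6.** *Let $\{x_n\}$ be generated by Algorithm 1. Assume (C1)–(C5) and an error bound with modulus $\omega$. If $\ell_n\to0$, then $\{x_n\}$ converges strongly to $p$.*

*Proof.* Since $\alpha_n\theta_n\le\ell_n$, Lemma 3.3 applies. Take $K'=K/2$ and put
$$G_n=\inf_{q\in\Omega}Q_n(q),\qquad\psi(s)=s^2/\omega(s),\quad\psi(0)=0.$$

*Step 1: The distance to $\Omega$.* The projection inequality shows that $y_n=P_C\big(y_n+(u_n-y_n)/\lambda_n-Au_n\big)$. Hence
$$\|z_n-P_C(z_n-Az_n)\|\le2\|z_n-y_n\|+\|u_n-y_n\|/\lambda_n+L\|z_n-u_n\|.$$
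Thus $\operatorname{res}(z_n)\le Ms_n$. The error bound, Lemma 3.1 and $s_n\le\omega(s_n)$ give
$$d(x_n,\Omega)+G_n\le M\omega(s_n).\tag{3.10}$$

Let $\hat G_n=\inf_{q\in\Omega}Q(t_n-q,x_n-q)$. By (3.2), $\hat G_n^2+ks_n^2\le(G_n+\theta_n)^2$, so
$$\hat G_n\le G_n+\theta_n-\frac{ks_n^2}{2(G_n+\theta_n)}.$$
If $\theta_n\le\omega(s_n)$, the fraction is at least a constant multiple of $\psi(s_n)$ by (3.10). Otherwise $\psi(s_n)\le\omega(s_n)<\theta_n$. In both cases, $\hat G_n\le G_n-k\psi(s_n)+2\theta_n$.

We also have $G_{n+1}\le\hat G_n+M\|x_{n+1}-t_n\|$, and (3.2) gives $s_n\le M(1+\sqrt{E_n})$. Therefore (3.6) yields
$$G_{n+1}\le G_n-k\psi(s_n)+M\theta_n\big(1+\sqrt{E_n}+\alpha_ns_n\big).\tag{3.11}$$

*Step 2: The distance to $p$.* By (2.2), $\langle b,x_n-p\rangle\le\|b\|\,d(x_n,\Omega)$. Hence (3.10) gives
$$F_n\le-2(1-\delta)\theta_n\varphi_n+2\theta_n\alpha_ns_n\sqrt{\varphi_n}+M\theta_n\omega(s_n).$$
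Considering separately $s_n\le\sqrt{\theta_n}$ and $s_n>\sqrt{\theta_n}$, we find $\theta_n\omega(s_n)\le\omega(\sqrt{\theta_n})Z_n=o(Z_n)$. Thus (3.3) implies
$$E_{n+1}\le(1-2k\theta_n)E_n+M\theta_n\alpha_ns_n\sqrt{E_n}+o(\theta_n).$$

Fix $\varepsilon\in(0,1)$ and set $W_n=\sqrt{E_n+\varepsilon^2}$. We have $W_{n+1}-W_n\le(E_{n+1}-E_n)/(2W_n)$ and $E_n/W_n\ge W_n-\varepsilon$. So, beyond an index depending on $\varepsilon$,
$$W_{n+1}\le(1-k\theta_n)W_n+M\theta_n(\varepsilon+\alpha_ns_n).\tag{3.12}$$
From now on, $k$ and $M$ are fixed constants, independent of $\varepsilon$, for which (3.11) and (3.12) hold.

*Step 3: Absorbing the inertia.* For every $s\ge0$,
$$\theta_n\alpha_ns\le\varepsilon\theta_n+\varepsilon^{-1}\ell_n\psi(s).\tag{3.13}$$
This is clear if $\alpha_ns\le\varepsilon$. Otherwise it follows from
$$\frac{s}{\omega(s)}\ge\frac{\varepsilon/\alpha_n}{\omega(\varepsilon/\alpha_n)}\ge\frac{\varepsilon}{\alpha_n\omega(1/\alpha_n)}.$$

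Let $U_n=W_n+\varepsilon G_n$, so that $W_n\le U_n\le2W_n$. By (3.11)–(3.13),
$$U_{n+1}\le U_n-(k-M\varepsilon)\theta_nW_n+4M\varepsilon\theta_n-\big(\varepsilon k-2M\varepsilon^{-1}\ell_n\big)\psi(s_n).$$
The last bracket is nonnegative for large $n$. If $M\varepsilon\le k/2$, it follows that
$$U_{n+1}\le(1-k\theta_n/4)U_n+4M\varepsilon\theta_n.$$
Since $\sum\theta_n=\infty$, we get $\limsup\sqrt{E_n}\le16M\varepsilon/k$. Letting $\varepsilon\to0$ finishes the proof. □

**Corollary 3.7.** *Assume (C1)–(C5). Then $x_n\to p$ in each of the following cases:*

*(i) $\dim H<\infty$, $C$ is bounded, and $\alpha_n=O(\theta_n^{-1/2})$;*

*(ii) an error bound holds with $\omega(s)=s^\tau+s$ for some $\tau\in(0,1]$, and $\alpha_n=o(\theta_n^{-1/(2-\tau)})$.*

*Proof.* In case (ii), $\ell_n=\theta_n\alpha_n^{2-\tau}+\theta_n\alpha_n\to0$.

In case (i), we obtain a modulus by compactness, as in [7]. Since $d(x,C)\le\operatorname{res}(x)$, we have $d(x,\Omega)\le\operatorname{res}(x)+\operatorname{diam}C$. Also, a sequence whose residuals tend to zero is bounded, and its cluster points lie in $\Omega$. Hence, for each $\varepsilon>0$, there is $L_\varepsilon\ge1$ with $d(x,\Omega)\le\varepsilon+L_\varepsilon\operatorname{res}(x)$ on $H$.

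An error bound therefore holds with $\omega(s)=\inf_{\varepsilon>0}(\varepsilon+L_\varepsilon s)$. For every $\varepsilon>0$ we have $\ell_n\le\varepsilon\alpha_n^2\theta_n+L_\varepsilon\alpha_n\theta_n$, so $\ell_n\to0$. □

## 4. Sharpness Examples

Three examples show the limits of these results. A *run from index $N$* means Algorithm 1 started with $x_{N-1},x_N,\lambda_N$. This amounts to deleting finitely many terms of the parameter sequences, which affects none of the hypotheses in Section 3. We identify $\mathbb R^2$ with $\mathbb C$.

**Example 4.1 (the constant in (3.7) is optimal).** *Let $\delta\in(0,1)$, and let the parameters satisfy (C5) with $\beta_n\equiv\beta$ and $\gamma_n\to\gamma$. Suppose that*
$$\sup_n\big|\theta_{n+1}^{-1/2}-\theta_n^{-1/2}\big|<\infty,\qquad\alpha_n^2\theta_n\to a\in(K/c_\delta,\infty).\tag{4.1}$$
*Then there is a problem with $C=H=\mathbb R^2$ and continuous $T$, satisfying (C1)–(C4), on which a run from some index $N$ has $\|x_n\|\to\infty$.*

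The first condition in (4.1) holds for $\theta_n=(n+1)^{-s}$ with $0<s\le1$.

*Proof.* We first construct a spiral, and then operators that generate it.

*Step 1: The spiral.* Let $\rho_\eta,K_\eta$ be given by (1.4) with $\eta$ in place of $\eta_0$. Write $c=c_\delta$, and choose $\eta\in(0,\eta_0)$ with $K_\eta<ca$. Put $h_n=\sqrt{\theta_n}$, so that $h_{n+1}/h_n\to1$ by (4.1). Define
$$\phi=\sqrt{\frac{2(1-c)}{ca}},\quad g=c(1-i\sqrt a\,\phi),\quad\sigma_1=\frac{\rho_\eta(1-\beta)\phi}{1-\eta},\quad\sigma_2=\frac{\rho_\eta(1-\beta)\phi}{1-\gamma}.$$
Then $|g|^2=c(2-c)=\delta^2$ and $g(1+i\sqrt a\,\phi)=2-c$. Moreover,
$$(1+\eta)\sigma_1+\gamma\sigma_2=(1-\beta)\phi,\qquad(1-\eta^2)\sigma_1^2+\gamma(1-\gamma)\sigma_2^2=\rho_\eta(1-\beta)^2\phi^2.$$
In particular, $0<\sigma_1<\phi$.

Take $f(x)=gx$. Define $w_n,u_n,x_{n+1}$ as in (1.2), but prescribe
$$y_n=(1+i\sigma_1h_n)u_n,\quad z_n=u_n+i(1+\eta)\sigma_1h_ny_n,\quad t_n=(1-\gamma_n+\gamma_ne^{i\sigma_2h_n})z_n.\tag{4.2}$$
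Then $t_n=m_nu_n$, where
$$m_n=1+i(1-\beta)\phi h_n+o(h_n),\qquad|m_n|^2=1-\rho_\eta(1-\beta)^2\phi^2\theta_n+o(\theta_n).$$
With $v_n=\Delta_n/x_n$ and $q_n=x_{n+1}/x_n$, the recursion becomes
$$q_n=\theta_ng(1+\alpha_nv_n)+(1-\theta_n)m_n(1+\beta v_n),\qquad v_{n+1}=1-1/q_n.\tag{4.3}$$
Uniformly for $|v_n|\le2\phi h_n$, this gives
$$\frac{v_{n+1}}{h_{n+1}}=\beta\frac{v_n}{h_n}+i(1-\beta)\phi+o(1).$$
Start at a large index with two consecutive iterates equal to $1$. By induction, $x_n\ne0$ and $|v_n|\le2\phi h_n$. Hence $v_n/h_n\to i\phi$ and $g(1+\alpha_nv_n)\to2-c$.

Put $d_n=|q_n|^2-1$. By (2.1),
$$|1+\beta v_n|^2=1+\beta d_{n-1}/|q_{n-1}|^2+\beta(1+\beta)|v_n|^2.\tag{4.4}$$
Taking squared moduli in (4.3), and using $2(1-c)=ca\phi^2$, we obtain
$$d_n=(\beta+o(1))d_{n-1}+\big((ca-K_\eta)\phi^2+o(1)\big)\theta_n.$$
Consequently,
$$\frac1{\theta_n}\log\frac{|x_{n+1}|}{|x_n|}\to\frac{(ca-K_\eta)\phi^2}{2(1-\beta)}>0,\tag{4.5}$$
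and $|x_n|\to\infty$.

By (4.2) and (4.4), each of $\theta_n^{-1}\log|u_n/x_n|$, $\theta_n^{-1}\log|y_n/x_n|$ and $\theta_n^{-1}\log|z_n/x_n|$ has a finite limit. Thus $|z_n|$ is eventually strictly increasing. Also, there is a fixed integer $J$ such that $|u_n|$ and $|y_n|$ lie in $[|x_{n-J}|,|x_{n+J}|]$ for large $n$.

*Step 2: Separation.* Call $u_n,y_n$ the nodes of index $n$, and consider the list $u_N,y_N,u_{N+1},y_{N+1},\dots$. We claim that, if $N$ is large, each node $v$ of index $n$ and each other entry $v'$ satisfy
$$|v-v'|\ge kh_n|v|.\tag{4.6}$$
Fix a small $\varepsilon>0$. By (4.1), $h_n/2\le h_j\le2h_n$ whenever $|j-n|\le\varepsilon/h_n$. Let $m$ be the index of $v'$.

Suppose first that $|m-n|\le\varepsilon/h_n$. Since
$$y_j/u_j=1+i\sigma_1h_j,\qquad u_{j+1}/y_j=1+i(\phi-\sigma_1)h_j+o(h_j),$$
the arguments increase along the list by amounts comparable to $h_j$. The angle between $v$ and $v'$ is therefore at least $kh_n$ and at most $M(\varepsilon+h_n)\le\pi/2$. This gives (4.6).

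If $|m-n|>\varepsilon/h_n$, then (4.5) and the choice of $J$ give
$$\big|\log|v'|-\log|v|\big|\ge k\theta_n(\lfloor\varepsilon/h_n\rfloor-2J).$$
The right side is at least a constant multiple of $h_n$, so (4.6) holds again.

*Step 3: The operators.* Take any $\lambda_N>0$ and put $\lambda_{n+1}=(1+\xi_n)\lambda_n$. Define
$$\Gamma(0)=0,\qquad\Gamma(u_n)=\frac{\sigma_1h_n|u_n|}{\lambda_n},\qquad\Gamma(y_n)=\frac{(1+\eta)\sigma_1h_n|y_n|}{\lambda_n}\quad(n\ge N).$$
By (4.6), there is $L_1$ such that distinct points $v,v'$ of this domain satisfy
$$|\Gamma(v)-\Gamma(v')|\le\max\{\Gamma(v),\Gamma(v')\}\le L_1|v-v'|.$$
Extend $\Gamma$ by Lemma 2.5. The nodes tend to infinity, so the infimum there is attained. Hence $0<\Gamma(x)\le L_1|x|$ for $x\ne0$. Set
$$Ax=-i\,\Gamma(x)\frac{x}{|x|},\qquad A0=0.$$
This mapping is $3L_1$-Lipschitz. It is pseudomonotone because it is a pointwise positive multiple of the skew mapping $x\mapsto-ix$. The rest of (C3) follows from continuity in finite dimension.

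Choose a continuous $\chi:[0,\infty)\to(0,\pi)$ with $\chi(|z_n|)=\sigma_2h_n$ for $n\ge N$, and let $Tx=e^{i\chi(|x|)}x$. Then (C1) and (C4) hold, with $\Omega=\{0\}$.

For these operators, (1.2) reproduces (4.2). Finally,
$$\frac{\lambda_n|Ay_n-Au_n|}{|y_n-u_n|}=|\eta+i(1+\eta)\sigma_1h_n|<\eta_0$$
for all $n\ge N$ if $N$ is large. So Algorithm 1 also produces the prescribed stepsizes. □

In the next example the iterates converge, but the inertia changes their limit.

**Example 4.2 (convergence to a different solution).** *Let $\delta\in(0,1)$, and let the parameters satisfy (C5) with $\beta_n\equiv0$ and $\gamma_n\equiv1/2$. Suppose that $\theta_{n+1}/\theta_n\to1$ and $\alpha_n\theta_n\to0$. Suppose also that $r_n:=1/(\alpha_n^2\theta_n)$ decreases strictly to zero, with $r_n-r_{n+1}=o(\theta_n)$.*

*Then there is a problem in $\mathbb R^3$ with bounded $C$ and continuous $T$, satisfying (C1)–(C4), on which a run from some index $N$ converges to a point of $\Omega\setminus\{p\}$. This problem has an error bound with every modulus $\omega$ for which $\liminf\ell_n>0$.*

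*Proof.* Put $\kappa_n=\alpha_n\theta_n$. Then
$$\theta_n=r_n\kappa_n^2=o(\kappa_n^2),\qquad r_{n+1}/r_n=1+o(\kappa_n^2),\qquad\kappa_{n+1}/\kappa_n\to1.$$
On $H=\mathbb C\times\mathbb R$, take $A=0$ and the $\delta$-contraction
$$f(\zeta,h)=\varepsilon(-i\zeta,|\zeta|),\qquad\varepsilon=\delta/\sqrt2.$$

*Step 1: The first component.* We construct $\zeta_n$ with $|\zeta_n|=r_n$. Write $v_n=1-\zeta_{n-1}/\zeta_n$ and, for $X\in[\varepsilon,4\varepsilon]$,
$$q_n(X)=(1-\theta_n)\frac{1+e^{2iX\kappa_n}}2-i\varepsilon(\theta_n+\kappa_nv_n).$$
Start with $\zeta_N=r_N$, $v_N=2i\varepsilon\kappa_N$ and $X_{N-1}=2\varepsilon$. Suppose that $X_{n-1}\in[\varepsilon,4\varepsilon]$ and $|v_n/\kappa_n-iX_{n-1}|\le\varepsilon/4$. Uniformly under these restrictions,
$$q_n(X)=1+iX\kappa_n+O(\kappa_n^2),\qquad|q_n(X)|^2=1+\kappa_n^2\Big(2\varepsilon\operatorname{Im}\frac{v_n}{\kappa_n}-X^2+o(1)\Big).$$
Apart from its $o(1)$ term, the bracket is at least $\varepsilon^2/2$ at $X=\varepsilon$ and at most $-7\varepsilon^2$ at $X=4\varepsilon$.

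If $N$ is large, there is therefore $X_n\in[\varepsilon,4\varepsilon]$ with $|q_n(X_n)|=r_{n+1}/r_n$. Put $\zeta_{n+1}=q_n(X_n)\zeta_n$. Then $v_{n+1}/\kappa_{n+1}=iX_n+o(1)$, so the induction continues.

It follows that $X_n^2=2\varepsilon X_{n-1}+o(1)$. Taking upper and lower limits gives $X_n\to2\varepsilon$, and hence $v_n/\kappa_n\to2i\varepsilon$.

*Step 2: The limit.* Put $h_{N-1}=h_N=0$ and
$$h_{n+1}=(1-\theta_n)h_n+\theta_n\varepsilon|\zeta_n(1+\alpha_nv_n)|.$$
Since $r_n\alpha_n\kappa_n=1$, we have $|\zeta_n(1+\alpha_nv_n)|=|r_n+v_n/\kappa_n|\to2\varepsilon$. Thus
$$x_n:=(\zeta_n,h_n)\to(0,\delta^2).$$

Let $C$ be a closed ball about the origin containing all $x_n$. Define $\chi(0)=0$ and $\chi(r_n)=X_n\kappa_n$, with $\chi$ affine on each $[r_{n+1},r_n]$ and constant on $[r_N,\infty)$. For large $N$ we have $0<\chi\le1$ on $(0,\infty)$. Set
$$T(\zeta,h)=(e^{2i\chi(|\zeta|)}\zeta,h).$$
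This mapping is continuous, its fixed point set is the axis $\{0\}\times\mathbb R$, and it preserves the distance to each point of that axis. So (C1)–(C4) hold.

By construction, $\{x_n\}$ is a run of Algorithm 1 with $z_n=y_n=u_n=x_n$. Its limit $(0,\delta^2)$ lies in $\Omega$, whereas $p=0$ because $f(0)=0\in\Omega$.

*Step 3: The error bound.* Suppose that $\liminf\ell_n>0$, and let $x=(\zeta,h)$. If $|\zeta|\in[r_{n+1},r_n]$, then
$$\|x-Tx\|=2|\zeta|\sin\chi(|\zeta|)\ge kr_n\kappa_n=k/\alpha_n.$$
Hence $\omega(\|x-Tx\|)\ge k\omega(1/\alpha_n)=k\ell_nr_n$, and so $|\zeta|\le M\omega(\|x-Tx\|)$. The same bound holds for $|\zeta|\ge r_N$, where $\chi$ is a positive constant. Since $d(x,\Omega)\le|\zeta|+d(x,C)$, the error bound follows. □

For $\theta_n=1/n$, Example 4.2 applies to $\alpha_n=\sqrt{n\log\log n}$. So Corollary 3.7(i) fails with even this additional factor. The example also applies to $\alpha_n=\bar\alpha n^{1/(2-\tau)}$ for every $\bar\alpha>0$ and $\tau\in(0,1)$. For these $\tau$, the symbol $o$ in Corollary 3.7(ii) therefore cannot be replaced by $O$.

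Finally, the exponent $1/2$ cannot be increased even for linear nonexpansive problems.

**Example 4.3.** *Let $\delta\in(0,1)$, $\theta_n=1/n$, $\beta_n\equiv0$, $\gamma_n\equiv1/2$ and $\alpha_n=n^s$ with $1/2<s<1$. There is a problem on $\ell_2$, with $A=0$, a linear isometry $T$ and a linear $\delta$-contraction $f$, on which a run from some index $N$ is unbounded.*

*Proof.* Regard complex $\ell_2$ as a real Hilbert space, and take $C=H$ and $f(x)=-i\delta x$. Put $\kappa_n=n^{s-1}$ and $\phi_j=\delta\kappa_j/4$. Let $T$ multiply the $j$th coordinate by $e^{2i\phi_j}$.

Fix $j>N$, write $\phi=\phi_j$, and start the $j$th coordinate with $\zeta_N=1$ and $\zeta_{N-1}=1-i\phi$. With $v_n=1-\zeta_{n-1}/\zeta_n$, we have
$$q_n:=\zeta_{n+1}/\zeta_n=(1-\theta_n)e^{i\phi}\cos\phi-i\delta(\theta_n+\kappa_nv_n).$$
For $N\le n\le j$ we have $4\phi\le\delta\kappa_n$. If $|v_n-i\phi|\le\phi/4+4\theta_n$, then, uniformly in $j$,
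$$|v_{n+1}-i\phi|\le2\theta_n+O(\kappa_n)(\phi+\theta_n).$$
So the assumed bound persists throughout this range, provided $N>5$ is large enough, independently of $j$. Consequently,
$$|q_n|\ge\operatorname{Re}q_n\ge1-\theta_n-\phi^2+\delta\kappa_n\big(\tfrac34\phi-4\theta_n\big)\ge(1-5/n)(1+2\phi^2).$$

Therefore $|\zeta_j|\ge kj^{-5}(1+2\phi_j^2)^{j-N}$. This tends to infinity with $j$, because $j\phi_j^2=\delta^2j^{2s-1}/16$. The bounded linear operators $(x_{N-1},x_N)\mapsto x_j$ thus have unbounded norms. The uniform boundedness principle provides a starting pair whose run is unbounded. □

## 5. Concluding Remarks

Under (C1)–(C5), the inertia inside the contraction needs no on-line safeguard and may grow like $\theta_n^{-1/2}$. The optimal constant bounding $\limsup\alpha_n^2\theta_n$ is $K/(1-\sqrt{1-\delta^2})$. Error bounds enlarge the admissible range, and beyond that range the inertia can change which solution is selected.

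We have not decided the case of equality in (3.7), and we make no claim that large $\alpha_n$ accelerates the algorithm. For monotone $A$ and nonexpansive $T$, Example 4.3 shows that the exponent $1/2$ remains optimal, but the best constant for that smaller class is left open.
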